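# Data augmentation and the optimal underestimation rate for the number of clusters

Claude

*Autonomous unpublished manuscript*

**Abstract:** Luo (2022) proved that the number of clusters $K$ can be estimated consistently by adding an artificial cluster to the data and refitting. We show that a modified, likelihood-based version of this idea has an optimal probability of underestimation. The data are i.i.d. from a finite mixture whose component family has polynomial $L_1$ bracketing numbers. No upper bound on $K$, differentiability, balance, or uniqueness of the fit is assumed. For a threshold $\lambda$ above an explicit level of order $\log n$, the estimator overestimates $K$ with probability at most $e^{-\lambda/4}$, and we bound its underestimation probability for every $n$. Let $D$ be the smallest Kullback–Leibler divergence of a mixture with fewer clusters from the truth. If the $\chi^2$ divergences between components are bounded and $nD\gg K\lambda\log n$, the underestimation probability is $\exp\{-(1+o(1))nD\}$, even when the mixture, $K$ and the dimension vary with $n$. No estimator whose overestimation probability vanishes uniformly has a better constant. Our estimator searches over many augmentations and is not claimed to be computationally efficient. For a fixed mixture from a regular exponential family with a compact, full-dimensional parameter set, we show that adding one simulated cluster of size $o(n)$ at a time already gives the optimal exponent.

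**Keywords and phrases:** Data augmentation, error exponent, instability of clustering, model-based clustering, order determination.

## 1. Introduction

Model-based clustering treats the observations as draws from a probability density function (pdf)

$$f_0(x)=\sum_{k=1}^K\pi_{k,0}f(x,\mu_{k,0}),\tag{1}$$

whose components belong to a given family $\mathcal H_1=\{f(\cdot,\mu):\mu\in\Theta\}$. Let $\mathcal H_L$ be the set of mixtures of at most $L$ members of $\mathcal H_1$. The number of clusters $K$ is the smallest $L$ with $f_0\in\mathcal H_L$.

Luo [12] proposed to determine $K$ by merging a small artificial cluster into the sample and measuring how the fit reacts. Theorem 3 of [12] states that the resulting data augmentation estimator (DAE) is consistent in probability. It assumes a known upper bound on $K$, unique maximizers of the fitting criterion, a second-order expansion of that criterion, and an added cluster of size $m$ with $n^{1/2}\ll m\ll n$. It gives no rate. That paper leaves open the cases of imbalanced data and of non-unique maximizers. It also asks for a threshold that would allow instability to be used alone.

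Several other estimators are known to be consistent. These include penalized likelihood [10], also without an upper bound on $K$ [7] or without differentiability [14], and the Group-Sort-Fuse procedure [13]. Universal inference controls overestimation in finite samples [15].

A finer criterion is the probability of missing a cluster. Chambaz [1, Theorem 6] showed that, for a consistent estimator, the exponential rate of this probability is at most $D_{K-1}$, where

$$D_L=\inf_{f\in\mathcal H_L}\mathrm{KL}(f\,\|\,f_0).$$

For mixtures, [1] and [2] obtain positive exponents, without showing that they equal $D_{K-1}$. Gassiat and Naulet [6] recently gave finite-sample bounds for Gaussian location mixtures with identity covariance. They determine the worst-case exponent over a class of separated mixtures, up to a factor $e^{O(K)}$. Optimal exponents are known on finite alphabets [5, 9] and for kernel goodness-of-fit tests [17]. The latter work uses Sanov's theorem, which gives a limit at a fixed distribution. It does not cover clusters that shrink, merge or multiply as $n$ grows.

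In this paper we construct a data augmentation estimator $\widehat K$ with one tuning parameter $\lambda$. For i.i.d. data and under a bracketing condition on $\mathcal H_1$, Theorem 3 gives, for every $n$, every $f_0$ and every $\lambda$ above an explicit level,

$$P(\widehat K>K)\le e^{-K\lambda/4},\qquad P(\widehat K<K)\le\exp\Big\{-k+6\sqrt{kK\lambda\log(8n)}+3K\lambda\Big\}.$$

Here $k$ is a truncated form of $nD_{K-1}$. If the $\chi^2$ divergences between components are at most $B$, then $k$ is within $B$ of $nD_{K-1}$. The leading term is then the optimal one at each individual mixture, with constant one. To our knowledge, no earlier finite-sample bound for continuous mixtures has this property. There are three further consequences.

- However imbalanced the data, $K$ is recovered once $n$ times the squared Hellinger distance from $f_0$ to $\mathcal H_{K-1}$ exceeds a constant multiple of $K\lambda$.
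- For fixed $f_0$ and weakly closed models, $\widehat K$ is strongly consistent and has exponent exactly $D_{K-1}$, provided $\lambda=o(n)$. With a sieve, this covers normal mixtures with unrestricted means and covariance matrices, which [12] excludes.
- If in addition the $\chi^2$ divergences are bounded, the second-order term also has the optimal order.

Theorem 4 concerns exponential families with compact parameter sets. It obtains the optimal exponent from simulated clusters of vanishing relative size, as used in [12].

Our instability measure differs from that of [12], and we make no claim about the original DAE. We treat only the likelihood criterion and independent data, whereas [12] allows other criteria and weak dependence.

Section 2 sets up the model fitting and the limits on all estimators. Section 3 studies the effect of augmentation on the fit. Section 4 gives the estimator and the main theorem. Section 5 treats the version with one small cluster, and Section 6 is a summary.

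## 2. A formulation of model fitting and of efficiency

Let $X_1,\dots,X_n$ be independent with pdf $f_0$ relative to a $\sigma$-finite measure $\zeta$ on $\mathbb R^p$. Integrals are taken against $\zeta$ unless stated otherwise. We write $P$ for probability under $f_0$ and $P_f$ for probability under $f$. Put $\mathrm{KL}(f\|g)=\int f\log(f/g)$ and $\chi^2(f\|g)=\int f^2/g-1$. Suprema and selections are assumed measurable.

Let $\ell_n(f)=\sum_i\log f(X_i)$. Throughout, $\widehat f_L$ is any member of $\mathcal H_L$ with

$$\ell_n(\widehat f_L)\ge\sup_{f\in\mathcal H_L}\ell_n(f)-1.\tag{2}$$

A bracket $[l,u]$, with $0\le l\le u$, is the set of functions between $l$ and $u$. Its size is $\int(u-l)$. The main bound needs only the first of the following conditions.

**(A1)** There are $A,q\ge1$ such that, for every $\epsilon\in(0,1]$, $\mathcal H_1$ is covered by at most $(A/\epsilon)^q$ brackets of size at most $\epsilon$.

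**(A2)** $\chi^2(f\|g)\le B$ for all $f,g\in\mathcal H_1$.

**(A3)** For each $L$, every pdf that is a weak limit of members of $\mathcal H_L$ belongs to $\mathcal H_L$.

Condition (A1) holds if $\Theta\subset\mathbb R^q$ is bounded and $|f(x,\mu)-f(x,\mu')|\le E(x)\|\mu-\mu'\|$ with $E$ integrable. It makes the supremum in (2) bounded above almost surely. By joint convexity of $\chi^2$, the bound in (A2) extends to all pairs of mixtures. We put

$$\kappa=(q+1)\log(8An).$$

Let $\mathcal W_j$ be the class of functions $w=f\sqrt{h/f^*}$ with $f,f^*,h\in\mathcal H_j$ and $f\le(n+1)f^*$. We set $w=0$ where $f=0$.

**Lemma 1.** *Under (A1):*

*(i) for $\epsilon\in(0,1]$, $\mathcal H_L$ is covered by at most $(24A/\epsilon)^{(q+1)L}$ brackets of size at most $\epsilon$;*

*(ii) there is a set of at most $e^{12\kappa j}$ functions such that each $w\in\mathcal W_j$ satisfies $w\le\bar w$ and $\int(\bar w-w)\le1/n$ for some $\bar w$ in the set.*

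*Proof.* (i) Put $\eta=\epsilon/4$. Place each weight in an interval $[i_k\eta/L,(i_k+1)\eta/L]$, with integers $i_k\ge0$ and $\sum_k i_k\le L/\eta$. There are at most $\binom{\lfloor L/\eta\rfloor+L}{L}\le(2e/\eta)^L$ choices. Place each component in a bracket of size at most $\eta$. Combining the lower ends and the upper ends gives a bracket of size at most $\eta+\eta(1+\eta)\le\epsilon$. The total number is at most $(8e/\epsilon)^L(4A/\epsilon)^{qL}$.

(ii) Put $c=\sqrt{n+1}$ and $\psi(a,b)=\min(a^2/b,ca)$ for $a,b\ge0$, with $\psi(a,0)=ca$. This function is nondecreasing and $2c$-Lipschitz in $a$. It is nonincreasing and $c^2$-Lipschitz in $b$. Moreover $w=\sqrt h\,\psi(\sqrt f,\sqrt{f^*})$.

Take brackets from (i) containing $h$, $f$ and $f^*$, and set

$$\bar w=\sqrt{u_h}\;\psi\big(\sqrt{u_f},\sqrt{l_{f^*}}\big)\ge w.$$

Since $(\sqrt u-\sqrt l)^2\le u-l$, the Cauchy–Schwarz inequality gives

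$$\int(\bar w-w)\le\sqrt2\,(2c+c^2)\sqrt\epsilon+c\sqrt\epsilon\le12n\sqrt\epsilon.$$

Choose $\epsilon=1/(144n^4)$. Then $24A/\epsilon\le(8An)^4$, so there are at most $e^{12\kappa j}$ triples of brackets. □

For $L<K$ and $T\ge1$, define

$$D_{L,T}=\inf_{f\in\mathcal H_L}\mathrm{KL}\Big(f\,\Big\|\,\frac{f+Tf_0}{1+T}\Big),\qquad\rho_L^2=\inf_{f\in\mathcal H_L}\int\big(\sqrt f-\sqrt{f_0}\big)^2.$$

Clearly $D_{L,T}\le\log(1+T)$, and $D_{L,T}\le D_L$ by convexity.

**Lemma 2.** *(i) $D_{L,1}\ge\rho_L^2/16$.*

*(ii) Under (A2), $D_{L,T}\ge D_L-B/(1+T)$.*

*(iii) Under (A3), $D_{L,T}\to D_L\in(0,\infty]$ as $T\to\infty$, and the infimum $D_L$ is attained if it is finite.*

*Proof.* (i) With $\bar f=(f+f_0)/2$, we have

$$|\sqrt f-\sqrt{\bar f}|=\frac{|f-f_0|}{2(\sqrt f+\sqrt{\bar f})}\ge\frac{|\sqrt f-\sqrt{f_0}|}{4}.$$

Now use $\mathrm{KL}(f\|\bar f)\ge\int(\sqrt f-\sqrt{\bar f})^2$.

(ii) If $\chi^2(f\|g)<\infty$ and $s\in[0,1]$, then $\log x\le x-1$ gives

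$$\mathrm{KL}(f\|g)-\mathrm{KL}\big(f\|(1-s)f+sg\big)=\int f\log\frac{(1-s)f+sg}{g}\le(1-s)\chi^2(f\|g).\tag{3}$$

Take $g=f_0$ and $s=T/(1+T)$.

(iii) We use the data processing inequality: for probability measures $Q,Q'$ and an event $E$,

$$Q(E)\log\{1/Q'(E)\}\le\mathrm{KL}(Q\|Q')+\log2.\tag{4}$$

Let $d=\liminf_T D_{L,T}$. If $d=\infty$ there is nothing to prove. Otherwise choose $T_j\to\infty$ and $f_j\in\mathcal H_L$ with $\mathrm{KL}(f_j\|g_j)\to d$, where $g_j=(f_j+T_jf_0)/(1+T_j)$. The $g_j$ converge to $f_0$ in $L_1$, so they are tight. By (4), the $f_j$ are tight too.

The divergence is jointly lower semicontinuous under weak convergence [4, Lemma 1.4.3]. A weak limit point of $(f_j)$ therefore has divergence at most $d$ from $f_0$. It has a pdf, which lies in $\mathcal H_L$ by (A3). Hence $d=D_L$ and the infimum is attained. It is positive because $f_0\notin\mathcal H_L$. □

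The next proposition gives the limits that apply to every estimator. Part (ii) is contained in [1, Theorem 6]. The other parts are standard change-of-measure arguments.

**Proposition 1.** *Let $\widetilde K$ be any estimator, possibly randomized. Let $L<K$ and $\beta=\sup_{f\in\mathcal H_L}P_f(\widetilde K>L)$.*

*(i) If $\beta<1$, then*

$$-\log P(\widetilde K\le L)\le\frac{nD_L+\log2}{1-\beta},\qquad P(\widetilde K\le L)^{1/2}\ge(1-\rho_L^2/2)^n-\beta^{1/2}.$$

*(ii) Fix $\mathcal H_1$ and $f_0$. If $P_f(\widetilde K>L)\to0$ for each $f\in\mathcal H_L$, then $\limsup_n\{-n^{-1}\log P(\widetilde K\le L)\}\le D_L$.*

*(iii) Fix $\mathcal H_1$ and $f_0$, and assume (A2) and (A3). Suppose $\beta\le e^{-a_n}$, where $a_n\to\infty$ and $a_n=o(n)$. Then $-\log P(\widetilde K\le L)\le nD_L-c\sqrt{na_n}$ for large $n$, where $c>0$ depends only on $\mathcal H_1$, $f_0$ and $L$.*

*Proof.* Apply (4) with $Q=P_f$, $Q'=P$ and $E=\{\widetilde K\le L\}$, and optimize over $f\in\mathcal H_L$. This gives (ii) and the first bound in (i). The Hellinger affinity of $P_f$ and $P$ equals $(\int\sqrt{ff_0})^n$, and it is at most $P(E)^{1/2}+P_f(E^c)^{1/2}$. This gives the second bound.

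For (iii), let $f$ attain $D_L$. By (A2), $f$ and $f_0$ are mutually absolutely continuous and $\log(f/f_0)$ has finite variance under $f$. This variance is positive since $f\ne f_0$. Put $G=\{\log(f/f_0)<D_L\}$ and $v=1_G-\int_Gf$. Then $\gamma=-\int vf\log(f/f_0)>0$.

Let $g=f(1+tv)$ with $t^2=a_n/(4n)$. Then

$$\mathrm{KL}(g\|f)\le t^2,\qquad\mathrm{KL}(g\|f_0)\le D_L-\gamma t+t^2.$$

By (4), $P_g(\widetilde K>L)\le(nt^2+\log2)/a_n\le1/2$ for large $n$. By Chebyshev's inequality, $\ell_n(g)-\ell_n(f_0)\le n\mathrm{KL}(g\|f_0)+C\sqrt n$ with $P_g$-probability at least $3/4$. Changing measure on the intersection of this event with $E$ gives

$$P(E)\ge\tfrac14\exp\{-nD_L+\gamma\sqrt{na_n}/2-a_n/4-C\sqrt n\}.$$

The last two terms in the exponent are $o(\sqrt{na_n})$. □

## 3. Data augmentation and the instability of the fit

Suppose that $f$ describes the data and that we add $m$ points from a known pdf $g$. The augmented sample should then be described by

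$$f^{[m]}=\frac{nf+mg}{n+m}.$$

So the result of refitting can be predicted. We measure instability by how much log-likelihood a refit gains over this prediction. For a pdf $h$, put

$$\Delta(h;f,g,m)=\sum_{i=1}^n\log\frac{h(X_i)}{f^{[m]}(X_i)}+m\int g\log\frac{h}{f^{[m]}}.\tag{5}$$

The added points enter through their expected log-likelihood, so $m\ge0$ may be any real number. The last term is zero when $m=0$. Simulated points are used in Section 5.

The instability at the working number $L$ is

$$\tau(L)=\sup\Big\{\frac{\Delta(h;\widehat f_L,g,m)}{L+M}:\ M\ge1,\ g\in\mathcal H_M,\ 0\le m\le n^2,\ h\in\mathcal H_{L+M}\Big\}.\tag{6}$$

That is, we add up to $M$ clusters and allow the refit $M$ more components. We set $\tau(L)=\infty$ if $\ell_n(\widehat f_L)=-\infty$.

The first result says that the fit with $K$ clusters is stable under all these augmentations at once. The use of brackets with square roots of likelihood ratios follows Wong and Shen [16].

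**Theorem 1.** *Under (A1), if $\lambda\ge52\kappa$, then $P\{\tau(K)>\lambda\}\le e^{-K\lambda/4}$.*

*Proof.* Fix $M$ and put $j=K+M$. Let $f=\widehat f_K$, and take $g,m,h$ as in (6). Write $r=h/f^{[m]}$ and $w=f\sqrt r$. Since $m\le n^2$, we have $f\le(n+1)f^{[m]}$, so $w\in\mathcal W_j$. By the Cauchy–Schwarz inequality,

$$n\int f\sqrt r+m\int g\sqrt r=(n+m)\int\sqrt{hf^{[m]}}\le n+m.\tag{7}$$

Therefore

$$\frac m2\int g\log r\le m\int g(\sqrt r-1)\le-n\Big(\int w-1\Big).$$

It follows that

$$\tfrac12\Delta(h;f,g,m)+\ell_n(f)-\ell_n(f_0)\le Z(w),\qquad Z(w):=\sum_i\log\frac{w(X_i)}{f_0(X_i)}-n\Big(\int w-1\Big).$$

With $\bar w$ from Lemma 1(ii), $Z(w)\le Z(\bar w)+1$. By (2), $\ell_n(f)-\ell_n(f_0)\ge-1$. Hence $\Delta\le2\max_{\bar w}Z(\bar w)+4$, simultaneously for all $g,m,h$.

Each $\bar w$ is nonrandom, and

$$Ee^{Z(\bar w)}\le\Big(\int\bar w\Big)^n\exp\Big\{-n\Big(\int\bar w-1\Big)\Big\}\le1.$$

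By Markov's inequality and a union bound, the probability that some $\Delta$ exceeds $j\lambda$ is at most

$$\exp(12\kappa j+2-j\lambda/2)\le e^{-j\lambda/4}.$$

Summing over $M\ge1$ proves the theorem. □

The second result is deterministic. It says that if $f$ is stable when $g$ is added in every amount, then the observed log-likelihood ratio in favor of $f$ is nearly as large as its expectation *under $f$*. Comparing these two quantities is the idea of Cox's test for separate families [3]. The proof sums along a path of densities, as in path sampling [8].

**Theorem 2.** *Let $f,g$ be pdfs with $f(X_i)>0$ for all $i$. Let $T\ge1$ and $\Lambda>0$. Suppose that*

$$\Delta(f^{[m']};f,g,m)\le\Lambda\quad\text{for all }0\le m<m'\le nT.\tag{8}$$

*Then, with $k=n\,\mathrm{KL}(f\|f^{[nT]})$,*

$$\sum_i\log\frac{f(X_i)}{f^{[nT]}(X_i)}\ge k-\Lambda-\min\Big\{4\sqrt{k\Lambda\log(8T)},\ 2\sqrt{10\,n\Lambda\,\chi^2(f\|g)}\Big\}.$$

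*Proof.* Put $\varphi(s)=n\,\mathrm{KL}(f\|(1-s)f+sg)$. On $[0,1)$ this function is finite, convex and nonnegative, and $\varphi(0)=0$. So it is nondecreasing.

Take a grid $0=m_0<\dots<m_J=nT$. Put $s_j=m_j/(n+m_j)$ and $d_j=\varphi(s_{j+1})-\varphi(s_j)\ge0$. Then $\sum_jd_j=k$.

For $j\ge1$, the inequality $\mathrm{KL}(f^{[m_{j+1}]}\|f^{[m_j]})\ge0$ can be written as

$$m_{j+1}\int g\log\frac{f^{[m_{j+1}]}}{f^{[m_j]}}\ge n\int f\log\frac{f^{[m_j]}}{f^{[m_{j+1}]}}=d_j.$$

The logarithms here are bounded. Combining this with (8) gives

$$\sum_i\log\frac{f^{[m_j]}(X_i)}{f^{[m_{j+1}]}(X_i)}\ge\frac{m_j}{m_{j+1}}\,d_j-\Lambda.$$

For $j=0$ the same inequality is just (8). Summing over $j$, we obtain

$$\sum_i\log\frac{f(X_i)}{f^{[nT]}(X_i)}\ge k-J\Lambda-R,\qquad R=\sum_{j=0}^{J-1}\Big(1-\frac{m_j}{m_{j+1}}\Big)d_j.\tag{9}$$

Two choices of grid give the two bounds.

*First grid.* Define $t>0$ by $\sinh^2t=T$. Put $\delta=t/J$ and $m_j=n\sinh^2(j\delta)$, so that $s_j=\tanh^2(j\delta)$. By convexity of $\sinh$,

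$$1-\frac{m_j}{m_{j+1}}\le2\Big(1-\frac{\sinh(j\delta)}{\sinh((j+1)\delta)}\Big)\le2\delta\,s_{j+1}^{-1/2}.$$

Convexity of $\varphi$ gives $\varphi(s)\le ks/s_J$ on $[0,s_J]$. Integrating by parts,

$$R\le2\delta\int_0^{s_J}s^{-1/2}\,d\varphi(s)=2\delta\Big\{\frac{k}{\sqrt{s_J}}+\frac12\int_0^{s_J}\frac{\varphi(s)}{s^{3/2}}\,ds\Big\}\le\frac{4\delta k}{\sqrt{s_J}}=\frac{4kt\coth t}{J}.$$

We have $t\coth t\le1+t\le\log(8T)$. Let $J$ be the smallest positive integer not less than $2\sqrt{k\log(8T)/\Lambda}$. Then $J\Lambda+R\le\Lambda+4\sqrt{k\Lambda\log(8T)}$.

*Second grid.* Assume $\chi^2=\chi^2(f\|g)<\infty$. By convexity and (3), $d_j\le n\chi^2(s_{j+1}-s_j)$. Take $s_j=\sin^2(j\delta)$, where $J\delta=\arctan\sqrt T$. Then

$$s_{j+1}-s_j=\sin\delta\,\sin\{(2j+1)\delta\}\le2\delta\sin\{(j+1)\delta\}\cos(j\delta)=2\delta\sqrt{s_{j+1}(1-s_j)}.$$

Also $1-m_j/m_{j+1}=(s_{j+1}-s_j)/\{s_{j+1}(1-s_j)\}$. Hence $R\le4J\delta^2n\chi^2\le10n\chi^2/J$. Let $J$ be the smallest positive integer not less than $\sqrt{10n\chi^2/\Lambda}$, and use (9). □

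## 4. The estimator and its error probabilities

We define

$$\widehat K=\min\{L\ge1:\tau(L)\le\lambda\},\tag{10}$$

with $\min\emptyset=\infty$. Thresholding an instability measure was suggested in [12], where the idea is credited to a referee. Theorem 1 supplies a threshold that does not depend on $f_0$. Our main result follows.

**Theorem 3.** *Assume (A1) and let $\lambda\ge52\kappa$. The following hold for every $n$ and every mixture (1).*

*(i) $P(\widehat K>K)\le e^{-K\lambda/4}$.*

*(ii) For every $L<K$ and every $T\in[1,n]$,*

$$P(\widehat K\le L)\le\exp\Big\{-nD_{L,T}+6\sqrt{nD_{L,T}\,K\lambda\log(8T)}+3K\lambda\Big\}.$$

*(iii) If (A2) also holds, then for every $L<K$,*

$$P(\widehat K\le L)\le\exp\Big\{-nD_L+9\sqrt{nBK\lambda}+3K\lambda+B\Big\}.$$

*Proof.* Part (i) is Theorem 1. For the other parts, put

$$Y_T(f)=\sum_i\log\frac{(1+T)f(X_i)}{f(X_i)+Tf_0(X_i)}.$$

Cover $\mathcal H_L$ by brackets of size at most $1/n$. By Lemma 1(i), $e^{2\kappa L}$ brackets suffice. If $f\in[l,u]$, then $Y_T(f)\le Y_T(u)$. The inequality $(1+T)^2uf_0\le(u+Tf_0)(Tu+f_0)$ gives

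$$\int\frac{(1+T)uf_0}{u+Tf_0}\le\int\frac{Tu+f_0}{1+T}\le1+\frac1n.$$

So $Ee^{Y_T(u)}\le e$. For every real $x$, it follows that

$$P\Big\{Y_T(f)\ge x\text{ for some }f\in\mathcal H_L\Big\}\le e^{2\kappa L+1-x}\le e^{K\lambda-x}.\tag{11}$$

Suppose now that $\widehat K=L'\le L$, and let $f=\widehat f_{L'}\in\mathcal H_L$. The supremum in (6) includes $M=K$, $g=f_0$ and $h=f^{[m']}$. Thus (8) holds with $g=f_0$ and $\Lambda=2K\lambda$. Theorem 2 gives

$$Y_T(f)\ge k-c\sqrt k-2K\lambda,\qquad c=6\sqrt{K\lambda\log(8T)},$$

where $k=n\mathrm{KL}(f\|f^{[nT]})\ge nD_{L,T}$.

If $nD_{L,T}<c^2$, the bound in (ii) exceeds one. Otherwise we may replace $k$ by $nD_{L,T}$, because $x-c\sqrt x$ is increasing for $x\ge c^2$. Then (11) gives (ii).

For (iii), take $T=n$. Lemma 2(ii) gives $k\ge nD_L-B$. The second bound in Theorem 2 gives

$$Y_n(f)\ge nD_L-B-2K\lambda-2\sqrt{20nBK\lambda}.$$

Apply (11) again. □

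The proofs of (ii) and (iii) use only refits of the form $h=f^{[m']}$. The theorem therefore remains true if the refit only re-estimates the weight of $g$, which is a concave problem in one variable.

Since Theorem 3 holds at each $n$, it covers mixtures that change with $n$.

**Corollary 1.** *Assume (A1) and $\lambda\ge52\kappa$. The family, the mixture, and $K,L,A,q,B,\lambda$ may all depend on $n$.*

*(i) If $K\ge2$ and $n\rho_{K-1}^2\ge6400K\lambda$, then*

$$P(\widehat K\ne K)\le e^{-K\lambda/4}+e^{-n\rho_{K-1}^2/32}.$$

*(ii) If (A2) holds, $L<K$ and $nD_L/(B+K\lambda\log n)\to\infty$, then*

$$\frac{-\log P(\widehat K\le L)}{nD_L}\to1.$$

*For any estimator with $\sup_{f\in\mathcal H_L}P_f(\widetilde K>L)\to0$, the upper limit of the corresponding ratio is at most one.*

*Proof.* (i) Take $T=1$ and $k=nD_{K-1,1}$. Lemma 2(i) gives $k\ge n\rho_{K-1}^2/16\ge400K\lambda$. The exponent in Theorem 3(ii) is then at most $-k/2$.

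(ii) Take $T=n$ in Theorem 3(ii) and use $nD_L-B\le nD_{L,n}\le nD_L$. This shows that the lower limit is at least one. Proposition 1(i) bounds the upper limit. It applies to $\widehat K$ because Theorem 3(i) gives $\beta\le e^{-\lambda/4}\to0$. □

Part (i) addresses imbalance, since the weights and separations matter only through $\rho_{K-1}$. By Proposition 1(i), an estimator whose overestimation probability vanishes uniformly cannot recover $K$ unless $n\rho_{K-1}^2\to\infty$. With $\lambda=52\kappa$, our condition exceeds this by a factor of order $Kq\log(8An)$.

As an example of (ii), take the components $N(\mu,\mathrm I_p)$ with $\|\mu\|\le r$, for a fixed $r$. Here (A2) holds with $B=e^{4r^2}$. The brackets $f(x,\mu)\exp\{\pm(\delta\|x-\mu\|+\delta^2/2)\}$, over a $\delta$-net of means, give (A1) with $q=p$ and $A=O(\sqrt p)$. With $\lambda=52\kappa$, the optimal constant is attained whenever $nD_L\gg Kp\log(np)\log n$.

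For a fixed mixture, the fitted family may also grow with $n$.

**Corollary 2.** *Fix $\mathcal H_1$ and $f_0$, and assume (A3).*

*(i) Suppose $\mathcal H_1$ is the increasing union of families $\mathcal H_1^{(n)}$ that satisfy (A1), with corresponding constants $\kappa_n$. Compute $\widehat K$ from $\mathcal H_1^{(n)}$, with $52\kappa_n\le\lambda=o(n)$. Then, almost surely, $\widehat K=K$ for all large $n$. For each $L<K$,*

$$-n^{-1}\log P(\widehat K\le L)\to D_L.$$

*(ii) Suppose $\mathcal H_1$ itself satisfies (A1) and (A2), and compute $\widehat K$ from it with $52\kappa\le\lambda=o(n)$. For each $L<K$ there are $c,C>0$ such that, for large $n$,*

$$nD_L-C\sqrt{n\lambda}\le-\log P(\widehat K\le L)\le nD_L-c\sqrt{n\lambda}.$$

*The upper bound holds for every estimator whose overestimation probability is at most $e^{-\lambda/4}$ at all mixtures.*

*Proof.* (i) For large $n$, the components of $f_0$ lie in $\mathcal H_1^{(n)}$, and its order in that family is $K$. Restricting the family can only increase $D_{L,T}$, which stays at most $\log(1+T)$. For each fixed $T$, Theorem 3(ii) therefore gives

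$$\liminf_n\{-n^{-1}\log P(\widehat K\le L)\}\ge D_{L,T}.$$

Let $T\to\infty$ and use Lemma 2(iii). Theorem 3(i) and Proposition 1(ii) give the reverse inequality. Both error probabilities are summable in $n$, so the Borel–Cantelli lemma gives strong consistency.

(ii) Combine Theorem 3(i) and (iii) with Proposition 1(iii), taking $a_n=\lambda/4$. □

Part (i) covers all normal mixtures in a fixed dimension. Let $\mathcal H_1^{(n)}$ consist of the normal pdfs with mean of norm at most $n$ and covariance eigenvalues in $[1/n,n]$. Within this set, moving the parameter by $\delta$ changes the log-density by at most $Cn^C\delta(1+\|x\|^2)$. This gives (A1) with $q=p(p+3)/2$ and $A$ polynomial in $n$, so $\kappa_n=O(\log n)$. A weak limit of normal mixtures with at most $L$ components is a mixture of at most $L$ possibly degenerate normal laws. If it has a Lebesgue density, none is degenerate, so (A3) holds.

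## 5. An implementation with one small cluster

The supremum in (6) includes augmentations that are much larger than the data. For exponential families, the first-order conclusion for a fixed mixture needs only finitely many refits for each $L$. Each refit uses one small simulated cluster.

Let

$$f(x,\mu)=\exp\{\mu^{\intercal}t(x)-b(\mu)\},\qquad\mu\in\Theta\subset\mathbb R^q.\tag{12}$$

Assume that $\Theta$ is compact, has nonempty interior, and lies in the interior of the natural parameter space. Then (A1) holds by the Lipschitz criterion of Section 2, and (A3) holds by compactness.

Choose increasing finite sets $S_n\subset\Theta$ with $|S_n|\le n$, whose union is dense in some open ball $U\subset\Theta$. These sets may grow arbitrarily slowly. Choose $\lambda$ and an integer $m$ with

$$\log n\ll\lambda\ll m\ll n.\tag{13}$$

**Step 1.** For each $\mu\in S_n$, draw $W_1,\dots,W_m$ independently from $f(\cdot,\mu)$, independently of the data. Redraw the whole cluster until $m^{-1}\sum_j\|t(W_j)\|^2\le2\int\|t\|^2f(\cdot,\mu)$. By Markov's inequality, each draw is accepted with probability at least $1/2$.

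**Step 2.** For a working number $L$, compute $\widehat f_L$ and the gain $\sup_{h\in\mathcal H_{L+1}}\ell_n(h)-\ell_n(\widehat f_L)$.

**Step 3.** For each $\mu\in S_n$ separately, merge its cluster with the data. On the merged sample, compute the gain in log-likelihood of the best $h\in\mathcal H_{L+1}$ over $\{n\widehat f_L+mf(\cdot,\mu)\}/(n+m)$.

**Step 4.** Let $\widehat K_S$ be the first $L$ for which all these gains are at most $(L+1)\lambda$.

**Theorem 4.** *For a fixed mixture from (12), under the assumptions above, almost surely $\widehat K_S=K$ for all large $n$. For each $L<K$,*

$$-n^{-1}\log P(\widehat K_S\le L)\to D_L.$$

The proof uses the gradient function $\mu\mapsto\int f(\cdot,\mu)/f\,dQ$ of Lindsay [11]. In the limit, Step 2 bounds this function above by one, and the added clusters bound it below by one. The two bounds together identify $Q$.

*Proof.* **Overestimation.** By Theorem 1 with $m=0$ and $M=1$, the gain in Step 2 at $L=K$ exceeds the threshold with probability at most $e^{-K\lambda/4}$, for large $n$.

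For Step 3, fix $g=f(\cdot,\mu)$ and first ignore the redrawing. Let $f=\widehat f_K$, $r=h/f^{[m]}$, $w=f\sqrt r$ and $w'=g\sqrt r$. For $1\le m\le n$, both $w$ and $w'$ belong to $\mathcal W_{K+1}$. The gain $G$ of $h$ satisfies

$$\tfrac12G+\ell_n(f)-\ell_n(f_0)=\sum_i\log\frac{w}{f_0}(X_i)+\sum_j\log\frac{w'}{g}(W_j).$$

Define $Z'$ like $Z$ in the proof of Theorem 1, with $(g,m,W_j)$ in place of $(f_0,n,X_i)$. By (7) and Lemma 1(ii), the right side is at most $Z(\bar w)+Z'(\bar w')+2$. For each fixed pair, $Ee^{Z(\bar w)+Z'(\bar w')}\le1$ by independence.

Redrawing at most doubles the probability of any event concerning the data and this cluster. A union bound over pairs and over $S_n$ gives

$$P(\widehat K_S>K)\le e^{-K\lambda/4}+2n\exp\{24\kappa(K+1)+3-(K+1)\lambda/2\}.\tag{14}$$

This is summable by (13).

**Two inequalities under underestimation.** All likelihood ratios are functions of $y=t(x)$. We may therefore take $y\in\mathbb R^q$ as the observation and replace $\zeta$ by its image $\nu$. This leaves $D_L$ unchanged.

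Put $\pi_A=m/n$ and $\omega=(L+1)\lambda/n$, so that $\pi_A\to0$ and $\omega/\pi_A\to0$. For $f\in\mathcal H_L$ and a probability measure $Q$, write

$$u_\theta=f(\cdot,\theta)/f,\qquad I(c,\theta)=c^{-1}\int\log(1+cu_\theta)\,dQ.$$

Suppose $\widehat K_S\le L$. Let $f$ be the accepted fit and $Q$ the empirical distribution of the data. Using the competitor $\{f+cf(\cdot,\theta)\}/(1+c)$ in Step 2 gives

$$I(c,\theta)\le1+\omega/c\qquad\text{for all }c>0,\ \theta\in\Theta.\tag{15}$$

Using the competitor $h=f$ in Step 3, together with $(n+m)\log(1+\pi_A)\ge m$, gives

$$I(\pi_A,\mu)\ge1-\omega/\pi_A-m^{-1}\sum_j\log\{1+\pi_Au_\mu(W_j)\}.$$

By compactness, $u_\mu(y)\le e^{C(1+\|y\|)}$ uniformly in $f$ and $\mu$. By Step 1, the last average is at most $\pi_Ae^{C(1+R)}+C'/R$ for every $R\ge1$. Hence there is a nonrandom sequence $\epsilon_n\to0$ such that

$$I(\pi_A,\mu)\ge1-\epsilon_n\qquad\text{for all }\mu\in S_n.\tag{16}$$

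Let $\mathcal A_n$ be the nonrandom set of all $Q$ that satisfy (15) and (16) for some $f\in\mathcal H_L$.

**Limits of $\mathcal A_n$.** Suppose $Q_n\in\mathcal A_n$ converges weakly to $Q$ along a subsequence. Along a further subsequence, the associated mixtures converge locally uniformly to some $f\in\mathcal H_L$. We show that $Q=f\,d\nu$.

Fix $\mu\in U\cap\bigcup_nS_n$. By (15) and (16), $I(\pi_A,\mu)\to1$. Choose $\delta>0$ so that the $2q$ points $\theta_j$ obtained by moving one coordinate of $\mu$ by $\pm\delta$ lie in $U$. On $\{\|y\|_\infty>R\}$,

$$u_\mu\le N_R^{-1}\max_ju_{\theta_j},\qquad N_R=c_0e^{\delta R},$$

where $c_0>0$ does not depend on $n$. For $a,z\ge0$ we have $\log(1+az)\le\max(1,a)\log(1+z)$. With (15) at $c=\omega$, this gives

$$\int_{\|y\|_\infty>R}\frac{\log(1+\pi_Au_\mu)}{\pi_A}\,dQ_n\le\max\Big(\frac{\omega}{\pi_A},\frac1{N_R}\Big)\sum_jI(\omega,\theta_j)\le4q\max\Big(\frac{\omega}{\pi_A},\frac1{N_R}\Big).$$

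On bounded sets the integrand converges uniformly to $f(\cdot,\mu)/f$. Insert a continuous cutoff that equals one on $\{\|y\|_\infty\le R\}$. Letting $n\to\infty$ and then $R\to\infty$ yields $\int f(\cdot,\mu)/f\,dQ=1$. Equivalently,

$$\int e^{\mu^{\intercal}y}\,\frac{dQ(y)}{f(y)}=\int e^{\mu^{\intercal}y}\,d\nu(y).$$

This holds on a dense subset of $U$. Both sides are convex in $\mu$, hence finite and continuous on $U$, so it holds throughout $U$. Uniqueness of Laplace transforms gives $Q=f\,d\nu$.

**The exponent.** Let $\mathcal F_N$ be the weak closure of $\bigcup_{n\ge N}\mathcal A_n$. Sanov's upper bound for closed sets [4, Chapter 2] gives

$$\liminf_n\{-n^{-1}\log P(\widehat K_S\le L)\}\ge\inf_{Q\in\mathcal F_N}\mathrm{KL}(Q\|f_0).$$

The sublevel sets of $\mathrm{KL}(\cdot\|f_0)$ are weakly compact. The right side therefore increases, as $N\to\infty$, to the infimum over $\bigcap_N\mathcal F_N$. We have shown that this intersection lies in $\mathcal H_L$, so the limit is at least $D_L$.

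Proposition 1(ii) and (14) give the reverse inequality. Since $D_L>0$, both error probabilities are summable, and strong consistency follows. □

## 6. Summary

For independent data and likelihood fitting, data augmentation gives more than the consistency proved in [12]. Under the bracketing condition (A1), one threshold yields finite-sample bounds on both errors, with no upper bound on $K$ and no uniqueness of the fit. Under the further conditions of Corollaries 1 and 2, the underestimation bound has the optimal leading constant and, for a fixed mixture with bounded $\chi^2$ divergences, a second-order term of optimal order.

Some limitations remain. The mixture model must be correctly specified. We give no efficient algorithm for (6), whereas the Gaussian estimator of [6] is explicitly computable. The simpler estimator of Section 5 is analyzed only for a fixed mixture. Our threshold is at least of order $\log n$, while smaller penalties suffice for strong consistency alone in smooth location families [7]. The numerical constants are not optimized, and we have not studied their calibration by simulation.
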